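# Tight Bounds on the Worst-Case Token Overhead of Few-Pass Top-K Decoding for Semantic IDs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender with Semantic IDs defines a distribution on the leaves of a known trie of depth $L$. When memory per pass is unbounded, SIDECAR (Chaudhari, 2026) certifies the exact top-$K$ of this distribution in at most $L$ model passes. However, it may feed far more tokens than the certificate needs. We call the ratio of the two counts the *overhead*. For fixed $L$, the worst-case overhead of SIDECAR is $\Theta(N)$, where $N$ is the number of prefixes that hold at least two items.

We determine how far any decoder with black-box access to the model and unbounded memory per pass can improve on this. With $Y\ge2$ passes, the optimal overhead in the worst case over tries and models is $N^{\alpha(Y,L)}$, up to factors polynomial in $Y$ and $L$. An explicit recurrence gives the exponent, which is $\Theta(\min\{1/\sqrt Y,\,L/Y\})$. For four codes and four passes, the optimum is $\Theta(N^{4/7})$. The upper bound is deterministic and certified. The lower bound allows randomized, uncertified and approximate decoders, and a draft that already holds the $K-1$ best items. It uses large codebooks, but the square root persists without them: for $K=1$ on deep complete tries with a fixed codebook size, the exponent is asymptotic to $1/\sqrt{2Y}$.

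| Codes and passes, $L=Y$ | 2 | 3 | 4 | 5 | any fixed $L\ge2$ |
|---|---|---|---|---|---|
| SIDECAR | 1 | 1 | 1 | 1 | 1 |
| Optimal decoder | 1 | 2/3 | 4/7 | 12/23 | between $1/\sqrt L$ and $1/(\sqrt{L+2}-1)$ |

**Table 1.** The exponent of $N$ in the worst-case overhead.

## 1 Introduction

Generative recommenders write each item as a Semantic ID (SID) of $L$ codes and predict these codes in order (Rajput et al., 2023). The probability of a prefix bounds that of every item below it, so a decoder can prove that its list is the exact top-$K$ without scoring the whole catalog. SIDECAR (Chaudhari, 2026) builds on this fact. It scores a draft in one tree-attention pass and then expands, level by level, every prefix that outweighs the $K$-th best score seen so far.

Every request has a unique smallest certificate, whose size we denote by $W$. Best-first search feeds exactly these $W$ tokens, but it takes $W$ passes. SIDECAR takes at most $L$ passes, but its threshold may stay too low until the last of them. A draft that misses one item by a small margin can therefore make it feed a constant fraction of the trie when $W=L$. This raises a question: how many unnecessary tokens does a limit of $Y$ passes force on any decoder?

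If $W$ were known, an overhead of about $N^{1/Y}$ would suffice, as in many search problems with $Y$ rounds. But $W$ is unknown, and a decoder can afford a wide pass only after it has learned that $W$ is large. To learn this, it must follow the heaviest prefixes down the trie and see that none of them ends in a dominant item. Each such descent takes several passes. We show that the two difficulties compound, and that on deep tries the right exponent is of order $1/\sqrt Y$.

We proceed in two stages. Sections 2 and 3 define the overhead and give a decoder, SWEEP, that overlaps descents of increasing width. Section 4 shows that its exponent is optimal for all $Y,L\ge2$. That section also treats small codebooks, and it explains the linear overhead of SIDECAR: for fixed $L$, every deterministic decoder that certifies in $L$ passes and wastes nothing on perfect drafts shares it. Table 1 summarizes the case $Y=L$. All proofs are in Appendix A.

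## 2 The certificate and its size

This section fixes the setting, which is that of Chaudhari (2026) with unbounded memory. Our symbols $N$ and $W$ differ from the draft size and beam width of that paper.

**Passes over the catalog trie.** The items are the leaves of a known trie, all at depth $L$. A *model* is a distribution $p$ on the items, and the probability $p(v)$ of a prefix is the total probability below it. The *skeleton* is the set of prefixes with at least two items below them, including the root. Other prefixes need no token. Let $N$ bound the size of the skeleton, and let $\sigma(v)$ count the skeleton nodes in the subtree of $v$.

A *pass* feeds a batch of skeleton nodes, at one token each, and returns the conditional distribution over the children of each. The ancestors of a fed node must be fed in the same pass or earlier. An item is *scored* once all its skeleton ancestors are fed. The *frontier* consists of the unfed skeleton nodes all of whose proper ancestors are fed. The decoder may also receive a *draft*, which is a list of items with no guarantee attached.

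**The smallest certificate.** Let $p^*_{(k)}$ be the $k$-th largest item probability. A list is *within a factor* $\gamma$ if its item at each rank $k\le K$ has probability at least $p^*_{(k)}/\gamma$. The *certificate* of SIDECAR holds when at least $K$ items are scored and the $K$-th best score $s_K$ is at least every frontier probability. The best $K$ scored items are then the exact top-$K$.

We call a skeleton node *heavy* if $p(v)>p^*_{(K)}$, and we let $W\ge1$ be the number of heavy nodes. The following is the standard characterization from best-first search (Dechter & Pearl, 1985).

**Lemma 1 (certificate size).** *The certificate holds if and only if every heavy node has been fed.*

In hindsight, one pass of $W$ tokens therefore suffices. The *overhead* of a decoder on a trie is the supremum, over models, of its expected number of tokens divided by $W$.

## 3 Decoding without knowing the certificate size

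We first describe two ways to feed the $k$ heaviest prefixes without knowing where they are. We then combine them into a schedule for $Y$ passes.

**Sweeps.** Order the skeleton by decreasing probability, breaking ties by smaller depth and then lexicographically. Let $P_k$ be the set of the first $k$ nodes, or the whole skeleton if it has fewer. This set is closed under taking ancestors, and $P_W$ is the set of heavy nodes. The decoder does not know $P_k$, but it can sort its frontier. Every frontier node in $P_k$ is among the first $k$ frontier nodes.

A *level sweep* of width $k$ starts after the root is fed. It feeds the first $k$ frontier nodes in each of $L-1$ consecutive passes.

A *size sweep* of width $k$ runs over consecutive passes $s,\dots,r$ with positive thresholds $a_s,\dots,a_r$, where $a_r=1$. In pass $s$, it feeds every node with $\sigma\ge a_s$. In pass $i>s$, it takes those of the first $k$ frontier nodes that have $\sigma<a_{i-1}$, and it feeds every node with $\sigma\ge a_i$ in their subtrees.

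**Proposition 1 (sweeps).** *When either sweep ends, all of $P_k$ is fed, whatever else the passes contain. A level sweep costs at most $k$ tokens per pass. A size sweep costs at most $LN/a_s$ tokens in pass $s$ and $Lk\,a_{i-1}/a_i$ tokens in pass $i>s$.*

In particular, if $W$ were known, one size sweep with $k=W$ and $a_i=N^{1-i/Y}$ would have overhead at most $LYN^{1/Y}$.

**The schedule.** We aim for an overhead of about $N^\alpha$. A request that is still uncertified after pass $r$ will be known to have $W\ge N^{x_r}$, so the next pass can afford about $N^{\alpha+x_r}$ tokens. Set $x_0=0$ and

$$
b_r=\alpha+x_{r-1},\qquad
x_r=\max\Big\{0,\ \max_{2\le j\le r}\frac{b_{r-j+1}+\dots+b_r-1}{j-1},\ b_{r-L+2}\Big\},
\tag{1}
$$

where the last term is present only for $r\ge L$. The second term describes the widest size sweep that can end in pass $r$, and the third describes the widest level sweep.

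The value $b_Y$ is continuous and strictly increasing in $\alpha$. It equals $0$ at $\alpha=0$ and is at least $1$ at $\alpha=1$. We define $\alpha(Y,L)$ as the unique $\alpha$ with $b_Y=1$.

**Algorithm 1: SWEEP**

1. Compute (1) with $\alpha=\alpha(Y,L)$.
2. For each $r<Y$ with $x_r>0$, schedule one sweep of width $\lfloor N^{x_r}\rfloor$ that ends in pass $r$.
   - If the last term of (1) attains $x_r$, use a level sweep.
   - Otherwise, let $j$ attain $x_r$ and put $s=r-j+1$. Use the size sweep with $a_s=N^{1-b_s}$ and $a_i=a_{i-1}N^{x_r-b_i}$.
3. In each pass $i<Y$, feed the nodes requested by all active sweeps. Pass 1 also feeds the root.
4. In pass $Y$, feed the rest of the skeleton.
5. Stop after the first pass at which the certificate holds.

**Theorem 1 (upper bound).** *For all $Y,L\ge2$, every $K$ and every trie, SWEEP returns the certified top-$K$ within $Y$ passes, with overhead at most $LY^2N^{\alpha(Y,L)}$.*

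For example, $Y=L=4$ gives $(b_1,\dots,b_4)=(\frac47,\frac47,\frac57,1)$ and $(x_1,x_2,x_3)=(0,\frac17,\frac37)$. Two passes find the $N^{1/7}$ heaviest prefixes, and three find the $N^{3/7}$ heaviest. A request that remains uncertified can then afford the whole skeleton.

**The size of the exponent.** The recurrence gives the values in Table 1. In general, it satisfies the following bounds.

**Proposition 2 (the exponent).** *For $Y,L\ge2$, the exponent $\alpha=\alpha(Y,L)$ satisfies*

$$
\min\Big\{\frac1{\sqrt{2Y}},\frac{L-1}{4Y}\Big\}\le\alpha\le\min\Big\{\frac1{\sqrt{Y+2}-1},\frac{L-1}{Y-1}\Big\}.
$$

*If $Y\le L$, then also $\alpha\ge1/\sqrt Y$.*

The square root comes from a comparison of areas. A sweep of width $N^z$ must shrink subtree sizes by a factor $N^{1-z}$, and a pass of $N^b$ tokens shrinks them by $N^{b-z}$. Over all $z$, the required exponents form a triangle of area $1/2$. One pass helps only the unfinished widths that fit into it, so it covers a triangle of area $\alpha^2/2$.

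## 4 Lower bounds for every decoder

This section shows that the recurrence (1) also limits every other decoder. We then consider small codebooks and the role of the draft.

**Theorem 2 (lower bound).** *Let $Y,L\ge2$, $K\ge1$, $\gamma\ge1$ and $N\ge16Y$. There are a trie of depth $L$ with at most $N$ skeleton nodes and a fixed draft with the following property. Suppose that a randomized decoder uses at most $Y$ passes and, for every model, returns a list within a factor $\gamma$ with probability at least $1/2$. Then its overhead is at least*

$$
\frac{N^{\alpha(Y,L)}}{1152\,LY^5}.
$$

*This ratio is reached on a model whose $K-1$ best items are in the draft. If $\gamma=1$, the draft can also be made to lie within any prescribed factor $1+\varepsilon>1$ of the top-$K$ of that model.*

The instance contains $Y$ groups of hidden paths, and each group is lighter than the previous one. Group $g$ has about $N^{x_g}$ paths, which are just too hard to follow in $g$ passes. Any one of them might end in the missing item, and all later groups would then be irrelevant. Hence, pass $g+1$ must stay narrow. This keeps group $g+1$ out of reach, and so on until the passes run out.

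**Small codebooks.** The root of that trie has on the order of $N$ children. The next result shows that the square root does not depend on such large degrees.

**Theorem 3 (complete tries).** *Let $K=1$, $Y\ge3$ and $B\ge2$. Consider the complete $B$-ary trie with $n=B^L\ge512B^5Y$ items.*

*(i) Every randomized decoder that uses at most $Y$ passes and finds the best item with probability at least $1/2$ for every model has overhead at least*
$$n^{1/(\sqrt{2Y}+1)}\big/(288B^3LY^5).$$

*(ii) A deterministic decoder certifies the best item within $Y$ passes with overhead at most*
$$48BLY\log_2(n)\cdot n^{1/(\sqrt{2Y+4}-2)}.$$

Thus, on the complete binary trie with $K=1$, polylogarithmic overhead takes $\Theta((\log n/\log\log n)^2)$ passes. If $W$ were known, $O(\log n/\log\log n)$ passes would suffice.

**Effect of the draft.** When the draft contains the top-$K$, the fallback of SIDECAR feeds only heavy nodes. One might hope to keep this property and still improve the worst case. For a deterministic decoder with $L$ passes, the two goals conflict.

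**Proposition 3 (the cost of efficiency on perfect drafts).** *Let $L\ge2$ and $c\ge1$ be integers, let $d=cL+1$, and let $N\ge2d^{L-1}$. For every $K$, there are a trie of depth $L$ with at most $N$ skeleton nodes and a fixed draft with the following property. Suppose that a deterministic decoder always certifies within $L$ passes, and that it feeds at most $cW$ tokens whenever the draft is the top-$K$. Then its overhead is at least $N/(2Ld^{L-2})$. SIDECAR satisfies these hypotheses with $c=1$.*

For $L=4$, such a decoder can reach the optimal worst case $O(N^{4/7})$ only if $c=\Omega(N^{3/14})$.

**Remark 1 (Open and heavy prefixes).** Section 4 of Chaudhari (2026) describes the open prefixes, those above the current $s_K$, as nodes that every exact decoder must feed. This is true once $s_K=p^*_{(K)}$. Before that point, almost all open prefixes can be unnecessary, as they are in the proof of Proposition 3.

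## 5 Related work

We are not aware of an earlier tight trade-off between passes and overhead for top-$K$ decoding. The ingredients have the following precedents.

**Certified decoding.** The setting, the skeleton and the certificate are those of Chaudhari (2026), who bounds the number of passes but not the ratio of tokens to $W$. Zhao et al. (2026) also certify a top-$K$ list of SIDs from prefix bounds, and they measure the additional evaluations empirically. Pankratov and Alistarh (2025) bound the number of accepted tokens per pass in speculative sampling with a fixed verifier capacity.

**Comparison with hindsight.** Measuring an algorithm against the shortest proof for its input follows Fagin et al. (2003). Sui and Tang (2026) use this benchmark for top-$k$ selection from a matrix of losses, with sequential queries. For parallel branch-and-bound, Karp and Zhang (1993) obtain $O(W/M+L)$ steps with a fixed number $M$ of processors. Here, the number of passes is fixed, and the decoder must choose their widths.

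**Search in few rounds.** Splitting a known tree by subtree sizes is standard. It appears in external-memory layouts (Demaine et al., 2015) and in $r$-round search with $O(rn^{1/r})$ queries (Choo & Shiragur, 2023). Our size sweep applies it to many paths at once. Increasing a budget geometrically is the idea of unbounded search (Bentley & Yao, 1976). The random routes in our lower bound are in the style of pointer chasing (Nisan & Wigderson, 1993). What we add is the exact interaction between the growing budget and the descents, on both sides of the bound.

## Impact Statement

This work is theoretical. It bounds the computation needed to recover a model's own ranking and has no effect on that ranking.

## A Assumptions and proofs

We list the assumptions and then prove the results in the order of the main text.

- **A1.** The trie is known, has more than $K$ items, and has all items at depth $L\ge2$.
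- **A2.** A model is any distribution that gives every item positive probability. Ties are allowed.
- **A3.** Apart from the draft, the decoder learns about the model only through passes.
- **A4.** A pass may hold any number of tokens.

We specify models by item weights, which are then normalized. To *attach* an item to a node means to join it to that node by a private chain that ends at depth $L$. We write $u^+=\max(u,0)$ and, for a sequence $b_1,b_2,\dots$,

$$G_r(z)=\sum_{i\le r}(b_i-z)^+.$$

### Proof of Lemma 1

If a heavy node is unfed, its highest unfed ancestor is on the frontier. That ancestor has probability above $p^*_{(K)}\ge s_K$, so the certificate fails.

Conversely, suppose that all heavy nodes are fed, and take an item of probability at least $p^*_{(K)}$. Each of its skeleton ancestors holds a second item and is therefore heavy, by A2. Hence, every such item is scored and $s_K=p^*_{(K)}$. No frontier node exceeds this value. ∎

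### Proof of Proposition 1

(a) *Level sweep.* The unfed nodes of $P_k$ of smallest depth are on the frontier, so the next pass feeds them. This smallest depth therefore rises in every pass. It starts at $1$ or more, and skeleton nodes have depth at most $L-1$.

(b) *Size sweep.* The batches respect the rule on ancestors, because $\sigma$ increases toward the root. We claim that after pass $i$, every unfed node of $P_k$ has $\sigma<a_i$. This is clear for $i=s$. For $i>s$, let $v\in P_k$ be unfed before pass $i$. Its frontier ancestor lies in $P_k$, so that ancestor is among the first $k$ frontier nodes and has $\sigma<a_{i-1}$. Thus, pass $i$ feeds $v$ if $\sigma(v)\ge a_i$. Since $a_r=1$, no node of $P_k$ remains unfed.

(c) *Cost.* Nodes of equal depth have disjoint subtrees. A subtree with at most $S$ skeleton nodes therefore has at most $LS/a$ nodes with $\sigma\ge a$. Apply this with $S=N$ in pass $s$, and with $S=a_{i-1}$ to each of at most $k$ subtrees in pass $i>s$. ∎

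### Proof of Theorem 1

Each scheduled size sweep ends with the threshold $N^{1-(b_s+\dots+b_r)+(j-1)x_r}=1$. Each level sweep starts in pass $r-L+2\ge2$. Hence, Proposition 1 applies to all of them.

Both sequences in (1) are nondecreasing. Indeed, if $b_1\le\dots\le b_r$, then each term that defines $x_{r-1}$ is at most the corresponding term for $x_r$, and so $b_r\le b_{r+1}$. By Proposition 1, every sweep therefore costs at most $LN^{b_i}$ tokens in pass $i$. There are at most $Y-1$ sweeps, and $N^{b_Y}=N$. So every pass $i\le Y$ costs at most $LYN^{b_i}$ tokens, including the root.

If pass $i$ is run, then $W\ge N^{x_{i-1}}$. This is trivial when $x_{i-1}=0$. Otherwise, $P_k$ has been fed for $k=\lfloor N^{x_{i-1}}\rfloor$ and the certificate has failed, so $W\ge k+1$ by Lemma 1. Each pass thus costs at most $LYN^\alpha W$ tokens. The certificate holds after pass $Y$ at the latest. ∎

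### Proof of Proposition 2

We use the following inequality here and again for Theorem 3.

**Lemma 2 (area).** *Let $\alpha>0$, $x_0\le\dots\le x_R$ and $b_r=\alpha+x_{r-1}$. Let $h$ be continuous and nonnegative on $[x_0,b_R]$. Suppose that $G_r(z)\le h(z)$ whenever $1\le r\le R$ and $x_r\le z\le b_R$. Then*

$$R\alpha^2\le2\alpha(x_R-x_0)+2\int_{x_0}^{b_R}h(z)\,dz.$$

*Proof.* For each $z\in[x_0,b_R]$, the indices $r\ge1$ with $x_r\le z$ form an initial segment. Hence, $\sum_{r:\,x_r\le z}(b_r-z)^+\le h(z)$. Integrate over $z$. With $\Delta_r=x_r-x_{r-1}$, term $r$ contributes $\frac12((\alpha-\Delta_r)^+)^2\ge\frac12\alpha^2-\alpha\Delta_r$. ∎

Now let $\alpha=\alpha(Y,L)$. Take $x_0,\dots,x_{Y-1}$ and $b_1,\dots,b_Y$ from (1), and set $x_Y=1$. We first show that

$$G_r(z)\le1-z\qquad\text{for }1\le r\le Y\text{ and }x_r\le z\le1.\tag{2}$$

For $r=Y$, both sides vanish. For $r<Y$, the positive terms of $G_r(z)$ are its last $j$ terms, for some $j\ge0$. If $j\le1$, then (2) follows from $z\le1$ and $b_r\le1$. If $j\ge2$, then (1) bounds the sum of these $b_i$ by $1+(j-1)z$, which gives (2).

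(a) *Upper bounds.* Apply Lemma 2 with $R=Y-1$ and $h(z)=1-z$. Since $x_{Y-1}=1-\alpha$, we obtain $(Y-1)\alpha^2\le2\alpha(1-\alpha)+1$. This gives $\alpha\le1/(\sqrt{Y+2}-1)$.

The last term of (1) gives $b_{i+L-1}\ge b_i+\alpha$ for $i\ge2$. Since $b_2=\alpha$, it follows that $1=b_Y\ge\alpha\lceil(Y-1)/(L-1)\rceil$.

(b) *Lower bounds.* Fix $z\in(0,1)$, and let $r$ be the first index with $x_r\ge z$. Then $x_{i-1}<z$ for all $i\le r$. If $r=Y$, or if the second term of (1) attains $x_r$, then $G_r(z)\ge1-z$. Otherwise, $L\le r<Y$ and $b_{r-L+2}\ge z$, so at least $L-1$ indices satisfy $x_{i-1}<z\le b_i$. In both cases,

$$1-z\le\sum_{i\le Y:\ x_{i-1}<z\le b_i}\Big(b_i-z+\frac1{L-1}\Big).$$

Integration gives $1\le Y\alpha^2+2Y\alpha/(L-1)$. One of the two summands is at least $1/2$, which proves the general bound. If $Y\le L$, the second case cannot occur. We can then omit the term $1/(L-1)$ and obtain $1\le Y\alpha^2$. ∎

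### Hidden routes

Theorems 2 and 3(i) use a common construction.

**Parameters.** Fix an integer $q\ge2$, reals $A>1$ and $\alpha>0$, and numbers $0=x_0\le\dots\le x_Y$. Let $b_i=\alpha+x_{i-1}$. Write $\langle u\rangle$ for the largest power of $q$ that is at most $\max(u,1)$. For $1\le i\le g\le Y$, put

$$k_g=\langle A^{x_g}\rangle,\qquad d_{g,i}=\langle A^{b_i-x_g}\rangle,\qquad D_g=\prod_{i\le g}d_{g,i}.$$

These numbers satisfy

$$k_g\,d_{g,i}\ge A^{b_i}/q^2,\qquad D_g\le A^{G_g(x_g)}.\tag{3}$$

**Layout.** Group $g$ consists of $k_g$ *probes*. Each probe has a *route* $(c_1,\dots,c_g)$ with $c_i\in\{1,\dots,d_{g,i}\}$. For each probe, every possible partial route $(c_1,\dots,c_i)$ names a skeleton node $v_i$, which we call a stage-$i$ node. We require three properties.

- For $i\ge2$, the node $v_i$ lies in the subtree of $v_{i-1}$. The two may coincide when $d_{g,i}=1$.
- Distinct partial routes of equal length name nodes with disjoint subtrees.
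- Nodes of different probes have disjoint subtrees.

The last node $v_g$ on the route is the *sink* of the probe.

**Models.** Each item has a fixed positive background weight. Each probe of group $g$ adds a total weight $w_g$ to the items below its sink. In the *base model*, every probe spreads its weight evenly over these items. In the *hit model* $(g,j)$, probe $j$ of group $g$ instead puts all its weight on the first item below its sink, the *hit item*.

The outputs outside the subtree of a probe's node $v_i$ depend neither on its later choices $c_{i+1},\dots,c_g$ nor on whether it hits. The reason is that these choices do not change the weight of that subtree.

**Lemma 3 (hidden routes).** *Fix a draft and a notion of acceptable list. Suppose that, for all routes:*

1. *$k_Y\ge8$, and no list is acceptable for two different hit models of group $Y$;*
2. *every hit model of a group $g<Y$ has $W\le CA^{x_g}$, and some model has $W\le C$.*

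*Let a randomized decoder use at most $Y$ passes and return an acceptable list with probability at least $1/2$ for every model. Then, for some model in condition 2, its expected number of tokens exceeds $\rho W$, where $\rho=A^\alpha/(144q^2CY^3)$.*

*Proof.* Suppose otherwise. Put $\eta=1/(12Y^2)$ and $M_i=\eta A^{b_i}/q^2$. Draw all routes independently and uniformly, and run the decoder on the base model. Let $X_i$ be the size of batch $i$, which is zero if the decoder has stopped. Let $Q_g$ be the event that $X_i\le M_i$ for all $i\le g$, so that $Q_0$ always holds. Independently, choose a uniform probe $J_g$ in each group. Let $R_g$ be the event that its sink is fed within the first $g$ passes.

*Step 1: narrow passes rarely reach a sink.* For probe $j$ of group $g$, let $F_{j,i}$ be the event that $v_i$ is in batch $i$ and, if $i\ge2$, that $v_{i-1}$ is unfed after pass $i-1$. Suppose that the sink is fed within $g$ passes. Taking the least $i$ for which $v_i$ is fed within $i$ passes shows that some $F_{j,i}$ with $i\le g$ occurs.

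Condition on the decoder's coins, on the routes of all other probes, and on $c_1,\dots,c_{i-1}$. For $i=1$, this determines batch 1. For $i\ge2$, it determines the run until $v_{i-1}$ is fed. It therefore determines whether $v_{i-1}$ is unfed after pass $i-1$ and, in that case, it determines batch $i$. The choice $c_i$ is still uniform. Hence, if $X_{i,j}$ counts the stage-$i$ nodes of probe $j$ in batch $i$, then

$$\Pr[F_{j,i},\ X_i\le M_i]\le\mathbb E\big[X_{i,j}\mathbf 1\{X_i\le M_i\}\big]\big/d_{g,i}.$$

Since $\sum_jX_{i,j}\le X_i$, the average of the right side over $j$ is at most $M_i/(k_gd_{g,i})$. By (3), this is at most $\eta$. Summing over $i$ gives

$$\Pr[R_g\cap Q_g]\le\eta Y.\tag{4}$$

*Step 2: the next pass is narrow as well.* Let $1\le g<Y$. Outside $R_g$, the run on the hit model $(g,J_g)$ with the same routes and coins sees the same outputs for $g$ passes. It therefore chooses the same batch $g+1$. Our supposition gives $\mathbb E[X_{g+1}\mathbf 1_{R_g^c}]\le\rho CA^{x_g}$. By Markov's inequality,

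$$\Pr[X_{g+1}>M_{g+1},\ R_g^c]\le\frac{\rho Cq^2}{\eta A^\alpha}=\eta Y.$$

Together with (4), this gives $\Pr[Q_g\setminus Q_{g+1}]\le2\eta Y$. The same bound holds for $g=0$, because batch 1 does not depend on the model and so $\mathbb E X_1\le\rho C$. Hence, $\Pr[Q_Y^c]\le2\eta Y^2$.

*Step 3: the decoder fails.* By (4) and Step 2, $\Pr[R_Y]\le3\eta Y^2=1/4$. Outside $R_Y$, the decoder returns the same list on the hit model $(Y,J_Y)$ as on the base model. The latter list is independent of $J_Y$ and is acceptable for at most one value of it. The average success probability on these hit models is therefore at most $1/4+1/8<1/2$, a contradiction. ∎

### Proof of Theorem 2

Take $q=2$, $A=N/(2Y)\ge8$ and $\alpha=\alpha(Y,L)$. Use the sequence (1) for $r<Y$, and set $x_Y=1$. Then $k_Y\ge8$.

*Step 1: the trie.* Each probe of group $g$ receives $d_{g,1}$ children of the root as its stage-1 nodes. For $i\ge2$ with $d_{g,i}\ge2$, each stage-$(i-1)$ node receives $d_{g,i}$ children as stage-$i$ nodes. For $i\ge2$ with $d_{g,i}=1$, we set $v_i=v_{i-1}$. Fix $\theta>\gamma$ and an integer $m>\theta^Y$. Attach $m$ items to every possible sink. Finally, attach $K$ items to the root, and let these form the draft.

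The sinks of group $g$ have depth at most $1+\#\{2\le i\le g:b_i>x_g\}$. We check that this is at most $L-1$, so that the items fit.

- For $g\le L-1$, it is at most $g$.
- For $L\le g<Y$, we have $x_g\ge b_{g-L+2}$, so at most $L-2$ indices count.
- For $g=Y$, no index counts.

By (2) and (3), group $g$ has $k_gD_g\le A$ possible sinks. Each further level of a group is at least twice as large as the previous one, so the group has at most $2A-1$ skeleton nodes. The whole skeleton has at most $1+Y(2A-1)\le N$ nodes.

*Step 2: the weights.* Give $K-1$ draft items the background weight $\theta^{Y+1}$, and give the last one weight $1$. All other background weights have a sufficiently small sum. Set $w_g=\theta^{Y+1-g}$.

In a hit model of group $g$, the hit item has weight just above $w_g\ge\theta$. Every other item outside the draft has weight below $1$, because $m>\theta^Y$. The top-$K$ thus consists of the $K-1$ large draft items and the hit item. Since $\theta>\gamma$, every list within a factor $\gamma$ consists of these same items. This verifies condition 1.

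*Step 3: the certificate size.* A skeleton node other than the root carries the weight of at most one probe. In a hit model of group $g$, it can be heavy only if it lies on the route of a probe in one of the groups $1,\dots,g$. Therefore,

$$W\le1+(L-1)gA^{x_g}\le LYA^{x_g}.$$

Since $x_1=0$, the hit models of group 1 have $W\le LY$. So condition 2 holds with $C=LY$, using hit models only.

Lemma 3 now gives a ratio above $A^\alpha/(576LY^4)\ge N^\alpha/(1152LY^5)$ on some hit model. In every hit model, the draft contains the $K-1$ best items and is within a factor $\theta^{Y+1}$. For $\gamma=1$, we may take $\theta$ arbitrarily close to $1$. ∎

### Proof of Theorem 3

**(i)** Take $q=B$ and $\alpha=1/\sqrt{2Y}\le1/2$. Define $A$ by $A^{1+\alpha}=n/(B^2Y)$. Set $x_g=g/(2Y)$ for $g<Y$, and set $x_Y=b_Y$, which lies in $[\frac12,\frac12+\alpha]$. Then $G_Y(x_Y)=0$, and for $g<Y$,

$$G_g(x_g)=\sum_{t=1}^g\Big(\alpha-\frac t{2Y}\Big)^+\le\int_0^\infty\Big(\alpha-\frac t{2Y}\Big)^+dt=Y\alpha^2=\frac12.$$

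Hence, $D_g\le A^{1/2}$ and $k_g\le k_Y\le A^{1/2+\alpha}$. The assumption on $n$ gives $A\ge64B^2$, so $k_Y\ge A^{1/2}/B\ge8$.

Assign the groups to distinct nodes of depth $\lceil\log_BY\rceil$. Each such node holds at least $n/(BY)=BA^{1+\alpha}$ items. Below the node of group $g$, the first $\log_Bk_g$ levels identify the probe. The following blocks of $\log_Bd_{g,i}$ levels encode $c_1,\dots,c_g$. The layout fits, because each sink then holds at least

$$BA^{1+\alpha}/(k_gD_g)\ge Bk_Y/k_g\ge B$$

items.

Set $w_g=1/k_g$, and take sufficiently small background weights. A probe that spreads evenly adds at most $1/(Bk_Y)$ to any item, whereas a hit item weighs more than $1/k_Y$. So the hit item is the unique best item, and condition 1 holds.

The total weight is below $2Y$. In a hit model of group $g$, each heavy node weighs more than $1/k_g$, so each level has at most $2Yk_g$ heavy nodes. A model that gives one item more than half of the probability has $W\le L$. Thus, condition 2 holds with $C=2LY$.

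Lemma 3 gives an overhead above $A^\alpha/(288B^2LY^4)$. Finally, $\alpha/(1+\alpha)=1/(\sqrt{2Y}+1)\le1/3$, so $A^\alpha\ge n^{1/(\sqrt{2Y}+1)}/(BY)$.

**(ii)** Put $a=1/(\sqrt{2Y+4}-2)<1$, and define $\alpha$ by $n^\alpha=(3LBn)^a$.

*Step 1: the decoder.* Let $\ell_r$ be the position, in the order of Section 3, of the first unfed node after pass $r$, with $\ell_0=1$. This node is the first frontier node, and all its predecessors are fed, so the decoder knows $\ell_r$. While the certificate fails, $\ell_r\le W$.

The decoder stops as soon as the certificate holds. Until then, pass $r$ sets $M_r=2n^\alpha\ell_{r-1}$ and feeds:

- all nodes of depth at most $\log_BM_r$;
- for each power of two $k\le\min(M_r,2n)$, the first $k$ frontier nodes and the $\lfloor\log_B(M_r/k)\rfloor$ skeleton levels below them.

There are at most $\log_2n+3$ such sets, and each has at most $2M_r$ nodes. So $Y$ passes cost at most $16Yn^\alpha W\log_2n$ tokens, which is within the stated bound. It remains to show that $Y$ passes suffice. Suppose that they do not.

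*Step 2: a deep unfed node forces a small certificate.* Fix $1\le r\le Y$, and let $v$ be the first unfed node after pass $r$. Let $k$ be the power of two in $[\ell_r,2\ell_r)$, and put $\Pi=\prod_{i\le r}\max(1,M_i/k)$. We claim that

$$\Pi\le LBn/W.\tag{5}$$

This is trivial if $\Pi=1$, so assume otherwise. Before every pass $i\le r$, the frontier ancestor of $v$ lies in $P_k$. After the first pass with $M_i\ge k$, its depth exceeds $\log_BM_i$. Each later pass with $M_i\ge k$ increases its depth by more than $\log_B(M_i/k)$. Hence, $v$ holds at most $n/(k\Pi)$ items.

The nodes of $P_{\ell_r-1}$ have at most $Bk$ children outside that set, and the probabilities of these children sum to one. None exceeds $p(v)$. For skeleton nodes, this follows from the order, and for items it holds because $v$ is heavy. Thus, $p(v)\ge1/(Bk)$, and some item below $v$ has probability at least $\Pi/(Bn)$. Each level has at most $1/p^*_{(1)}$ heavy nodes, so $W\le L/p^*_{(1)}\le LBn/\Pi$. This proves (5).

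*Step 3: the area bound.* Put $x_r=\log_n(2\ell_r)$, so that $b_r=\log_nM_r=\alpha+x_{r-1}$. Let

$$h=\log_n(LBn/W),\qquad y=\log_n(2W),\qquad u=h+y=\log_n(2LBn).$$

We have $0\le x_0\le\dots\le x_Y\le y$. By (5) and $k\le n^{x_r}$, we also have $G_r(z)\le h$ for $z\ge x_r$. Lemma 2 with $R=Y$ gives

$$Y\alpha^2\le2\alpha y+2h(y+\alpha)=2hy+2\alpha u\le u^2/2+2\alpha u.$$

Solving for $\alpha/u$ yields $\alpha\le au$. This contradicts $\alpha=a\log_n(3LBn)$. ∎

### Proof of Proposition 3

*Step 1: the instance.* Let $m=\lfloor N/d^{L-2}\rfloor-2$, so that $m\ge N/(2d^{L-2})\ge d$. Start with the complete $d$-ary tree of depth $L-2$. Give each of its deepest nodes $m$ children with two items each, and attach $2m$ further items to that node. Attach $K$ draft items of weight $1$ to the root. All other items have sufficiently small fixed background weights. The skeleton has at most $(m+2)d^{L-2}\le N$ nodes.

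For a node $u$ of depth $L-2$, we add the weight $3m/2+1/4$ below $u$ in one of three ways.

(a) Spread it evenly over the $2m$ attached items. The draft is then the top-$K$, and $W=L-1$.

(b) Give one skeleton child $v$ of $u$ the weight $7/4$, and give each other skeleton child the weight $3/2$. Every child splits its weight evenly between its two items. All $m$ children are then heavy.

(c) Proceed as in (b), but put the weight of $v$ on a single item, and let the draft be as described next.

In all three cases, we raise the weights of $K-1$ of the draft items to $2$, leaving the last at $1$. This does not affect the statements in (a) and (b). In (c), the $K$-th best item is then the one below $v$, so only $v$ and its ancestors are heavy and $W=L$.

*Step 2: the adversary.* Let $v_0$ be the root. For $i=1,\dots,L-2$, suppose that $v_{i-1}$ is unfed after pass $i-1$. Batch $i$ is then the same for all the above models with $u$ below $v_{i-1}$. These include a model of type (a), so the batch has at most $cL<d$ nodes. Choose a skeleton child $v_i$ of $v_{i-1}$ outside it.

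Set $u=v_{L-2}$. By the same argument, batch $L-1$ is the same for all models with this $u$ and has at most $cL<m$ nodes. Choose $v$ outside it.

*Step 3: the last pass.* Models (b) and (c) differ only in the output at $v$, so they lead to the same batch $L$. By Lemma 1, the decoder must have fed all $m$ skeleton children of $u$ by then in model (b). It therefore feeds them in model (c) as well, where its ratio is at least $m/L\ge N/(2Ld^{L-2})$.

On this trie, the first pass of SIDECAR feeds only the root. If the draft is the top-$K$, then $s_K=p^*_{(K)}$ from that pass on, so SIDECAR feeds only heavy nodes. It always certifies within $L$ passes, because each round expands all open prefixes. ∎

## B Frequently asked questions

1. **Do these bounds contradict the experiments on SIDECAR?** No. They are worst-case bounds over all models, and we ran no experiments. The constants in the lower bounds are too large to say anything about the benchmark of Chaudhari (2026), whose skeleton has 2,533 nodes.

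2. **What changes under a memory cap?** The lower bounds still apply to every decoder that meets their correctness requirements. The upper bounds use A4. In particular, the last pass of SWEEP may feed the whole skeleton, although only when $W\ge N^{1-\alpha(Y,L)}$.

3. **What remains open?** Theorem 3 fixes the exponent on complete tries only to first order in $Y$, and only for $K=1$. Proposition 3 gives one constraint between the overhead on perfect drafts and the overhead in the worst case, and we do not know the full trade-off.
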